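# Dynamics prediction means network reconstruction in chaotic random recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network inferred accurately from chaotic data may still forecast badly. This leaves open whether a better method, perhaps one that never infers the couplings, could forecast further. We answer this question for the continuous-time random tanh network with Gaussian initial states, at every gain $g>1$. The size $N$ tends to infinity at a fixed but arbitrary time $t\ge1$, and the constants do not depend on $t$. All results involve one mean-field susceptibility $\chi(t)$, which grows exponentially. We prove that any forecaster that is correlated with the state at time $t$ determines the couplings to relative mean-squared error $O(1/\chi(t))$, given $\log^5N$ additional samples. Two learning laws follow. With noisy next-step data, order $\chi(t)$ measurements per synapse are necessary for every algorithm, and least squares attains this order. With noisy readings at time $t$ of noise-free trajectories whose initial states are known, order $\log\chi(t)$ measurements per synapse are necessary at large $t$, and they suffice for an exhaustive search. The resulting reconstruction error decays exponentially in the number of measurements per synapse, with an exponent approaching Shannon's limit. For $g<1$ the same kind of data gives at best a power law.

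## I. Introduction

Recordings of complex systems are used both to infer interactions and to forecast activity. Yu and Huang [1] compared these two goals in the random network of Sompolinsky, Crisanti and Sommers [2]. They trained a student by next-step prediction and found that, in the chaotic phase, nearly correct couplings give forecasts that soon fail. They explained this *structural chaos* by a dynamical mean-field theory (DMFT) in which the student is a small random rotation of the teacher, a parametrization taken from [3]. A similar effect had been observed for perceptrons that generate time series [4]. Reference [1] closes by asking whether the limit comes from the time series or from the algorithm, and whether model-free methods could do better.

A calculation for one kind of student cannot settle this question. Recent work estimates the horizon of particular learners [5], treats random perturbations of networks with low-dimensional dynamics [6], and computes Lyapunov spectra of random networks [7, 8]. Reference [9] continues the observed past of a neuron without knowing the couplings, which is a different task from forecasting a new trial. To our knowledge, no bound for this network applies to all forecasters.

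Here we prove such a bound, in the form of a converse to the title of [1]. A forecaster with any skill at time $t$ already contains the couplings, to a precision that is exponential in $t$. We then determine how much data a given horizon requires. For next-step data, no algorithm improves on reconstruction followed by simulation by more than a constant factor in data. A different measurement, however, turns the exponential cost into a linear one. The teacher then acts as a nearly optimal error-correcting code for its own couplings. Related ideas are Sourlas' codes [10], analog codes built from chaotic maps [11], and the transition at channel capacity found for Gaussian random fields in [12].

The main difficulty is that two networks compatible with one forecaster need not differ by a random perturbation. We therefore need a mean-field theory for pairs of *fixed* matrices whose mutual relation is unknown. We use a tree basis, as in the diagram methods of [13, 14]. We also use the principle that Wiener integrals with small contractions are jointly Gaussian [15], an orientation argument like that of [16], and the spectral view of noise sensitivity [17]. The new step is an operator inequality for such pairs (Proposition 3), combined with a packing argument.

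## II. Problem setting

We write the couplings as $J=gA$, where the entries of $A$ are independent $\mathcal N(0,1/N)$. The teacher obeys
$$\dot x=-x+gA\phi(x),\qquad x(0)=a\sim\mathcal N(0,I_N),\qquad \phi=\tanh. \tag{1}$$
Its state $x^A(t)$ is regarded as a function of $a$. For vector-valued functions of $a$ and for matrices we use
$$\langle f,f'\rangle=\frac1N\sum_i\mathbb E_a f_if_i',\qquad \|f\|^2=\langle f,f\rangle,\qquad \|M\|^2=\frac1N\sum_{ij}M_{ij}^2 .$$
Thus $\|A\|\to1$. Unlike [1] we keep the diagonal of $A$; deleting it changes $x^A(t)$ by $o(1)$.

A *forecaster* is any square-integrable function $f:\mathbb R^N\to\mathbb R^N$ of the initial state. Its *skill* at time $t$ is
$$s_t(f,A)=\frac1{N\|f\|}\sum_i\big|\mathbb E_a\,f_i\,x_i^A(t)\big|,$$
with $s_t(0,A)=0$. Since $\|f-x^A(t)\|^2\ge\|x^A(t)\|^2-s_t(f,A)^2$, a forecaster of small skill is hardly better than the constant zero.

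The *rotated student* of [1] is $A'=\rho A+\eta W$, where $W$ is an independent copy of $A$ and $\rho=\sqrt{1-\eta^2}$. Its DMFT can be written with the operator
$$(\mathcal KZ)(t,s)=g^2\int_0^t\!\!\int_0^s e^{-(t-u)-(s-v)}Z(u,v)\,dv\,du .$$
The autocorrelation $C$ and the teacher–student correlation $C_\rho$ satisfy
$$C=e^{-t-s}+\mathcal KF(C),\qquad C_\rho=e^{-t-s}+\rho\,\mathcal KF(C_\rho). \tag{2}$$
Here $F(Z)(u,v)=\mathbb E\,\phi(\xi)\phi(\xi')$ for centered Gaussians with covariance $Z(u,v)$ and variances $q(u),q(v)$, where $q(u)=C(u,u)$. Derivatives in the covariance obey $0\le F'\le1$ and $|F''|\le1$. The trajectory distance is $d(t)=2[q(t)-C_\rho(t,t)]$.

The *structural susceptibility* is $\chi(t)=\chi(t,t)$, where
$$\chi=\mathcal K\big[F(C)+F'(C)\chi\big]. \tag{3}$$
This is the equation for $\partial_\rho C_\rho$ at $\rho=1$. Hence $d(t)\simeq\eta^2\chi(t)$ for small $\eta$, and $(2t)^{-1}\log\chi(t)$ is a finite-time version of the exponent $\lambda_{\rm dp}$ of [1].

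We consider two kinds of data. Both consist of about $\alpha N^2$ numbers, that is, $\alpha$ measurements per synapse. The noises $\xi_n$ are independent standard Gaussians, and $\sigma>0$.

* **Next-step samples.** The learner sees $v_n$ and $y_n=gA\phi(v_n)+\sigma\xi_n\in\mathbb R^N$ for $n\le\lceil\alpha N\rceil$. The state $v_n$ may be any function of the earlier data and of independent randomness. This covers fully observed Euler trajectories of a noisy teacher, and adaptive experiments. We call samples *fresh* if the $v_n$ are standard Gaussian and independent of everything else.
* **End-point readings.** In trial $n\le\lceil\alpha N^2\rceil$, the learner sees an independent initial state $a_n\sim\mathcal N(0,I_N)$, a uniformly random neuron $i_n$, and the single number $y_n=x^A_{i_n}(t;a_n)+\sigma\xi_n$.

## III. Learning performance

Unless stated otherwise, $g>1$, $\delta\in(0,1)$, $t\ge1$ and $\alpha>0$ are fixed while $N\to\infty$. Positive constants $c,K$ depend only on $g,\sigma,\delta$, and **never on $t$ or $\alpha$**. "With high probability" means with probability tending to one. Proposition 2 below gives
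$$c\le q(t)\le g^2,\qquad ce^{ct}\le\chi(t)\le Ke^{Kt}. \tag{4}$$

**Theorem 1 (prediction means reconstruction).** *There are sets $\mathcal G_N$ of matrices with $\mathbb P(A\in\mathcal G_N)\to1$ such that, for all large $N$ and every forecaster $f$, the set*
$$\{A\in\mathcal G_N:\ s_t(f,A)\ge\delta\}$$
*is covered by at most $\exp(N\log^4N)$ balls of radius $K/\sqrt{\chi(t)}$.*

*Moreover, let $f$ depend on $A$ in any way. From $f$ and $\lceil\log^5N\rceil$ fresh next-step samples one can construct $\hat A$ with*
$$\mathbb P\Big(s_t(f,A)\ge\delta\ \text{ and }\ \|\hat A-A\|^2>K/\chi(t)\Big)\to0 .$$

The extra samples amount to $o(1)$ measurements per synapse, and serve only to select one ball. For small $\delta$ the order of the radius cannot be improved, because a rotated student with $\eta^2=c/\chi(t)$ is still accurate at time $t$ (Proposition 1).

We say that data *forbid prediction* if every forecaster computed from them has skill below $\delta$ with high probability. They *permit prediction* if some matrix $\hat A$ computed from them has $\|x^{\hat A}(t)-x^A(t)\|^2\le\delta$ with high probability. Randomized methods and unlimited computation are allowed.

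**Theorem 2 (next-step samples).**

*(a) If $1+\alpha\le\chi(t)/K$, next-step samples forbid prediction, however the states $v_n$ are chosen.*

*(b) If $\alpha\ge K\chi(t)$, fresh next-step samples permit prediction. A randomized and rescaled least-squares estimate achieves this.*

For end-point readings, let $\mathsf C_t=\frac12\log(1+q(t)/\sigma^2)$ be the capacity of a Gaussian channel with signal power $q(t)$.

**Theorem 3 (end-point readings).**

*(a) If $\alpha\mathsf C_t\le\frac12\log\chi(t)-K$, the readings forbid prediction.*

*(b) If $\alpha\mathsf C_t\ge\frac{1+\delta}2\log\chi(t)+K$, they permit prediction. Together with $\lceil\log^5N\rceil$ fresh next-step samples, they also yield an estimate with $\|\hat A-A\|^2\le K/\chi(t)$ with high probability.*

*(c) For every $\alpha$, any estimate from the readings and these extra samples has $\|\hat A-A\|^2\ge ce^{-2\alpha\mathsf C_t}$ with high probability.*

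*(d) If instead $0<g<1$, any such estimate has $\liminf_N\mathbb E\|\hat A-A\|^2\ge c/(1+\alpha)$, whatever $t$ is.*

For large $\alpha$, Eq. (4) and continuity let us choose $t$ so that the condition in (b) is an equality. The estimate then satisfies, with high probability,
$$c\Big(1+\frac{q(t)}{\sigma^2}\Big)^{-\alpha}\le\|\hat A-A\|^2\le K\Big(1+\frac{q(t)}{\sigma^2}\Big)^{-\alpha/(1+\delta)} . \tag{5}$$
The left side is Shannon's limit, up to a constant. So the best learning curve for such readings is exponential for every $g>1$, and no faster than a power law for every $g<1$.

Theorem 1 is proved in Sec. V. Theorems 2 and 3 are derived from it in Appendix D.

## IV. Dynamical mean field theory

We first write the DMFT as an ordinary differential equation in a Hilbert space. This construction holds for all $g>0$.

A *tree* is either the leaf $\bullet$ or a bracket $[\tau_1,\dots,\tau_p]$, where $\{\tau_1,\dots,\tau_p\}$ is a multiset of trees and $p$ is odd. Let $n(\tau)$ be the number of brackets in $\tau$. Let $\mathcal V$ be the real Hilbert space with an orthonormal basis $e_\tau$ indexed by trees. The symmetric power ${\rm Sym}^p\mathcal V$ has an orthonormal basis indexed by multisets, and putting a multiset in brackets defines an isometry $\mathsf S:{\rm Sym}^p\mathcal V\to\mathcal V$. Define
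$$\Phi(V)=\sum_{p\ \rm odd}\frac{\mathbb E\,\phi^{(p)}(|V|\xi)}{\sqrt{p!}}\ \mathsf SV^{\otimes p},\qquad \xi\sim\mathcal N(0,1).$$
For independent standard Gaussians $\xi_\tau$, the coordinates of $\Phi(V)$ are the normalized Hermite coefficients of $\phi(\sum_\tau V_\tau\xi_\tau)$. Thus $\Phi$ is 1-Lipschitz and $|\Phi|\le1$. Let $X$ solve
$$\dot X=-X+g\,\Phi(X),\qquad X(0)=e_\bullet . \tag{6}$$
Then $C(t,s)=X(t)\cdot X(s)$ and $C_\rho(t,s)=\sum_\tau\rho^{n(\tau)}X_\tau(t)X_\tau(s)$ solve Eq. (2), and
$$F(Z)(u,v)=\sum_{p\ \rm odd}c_p(u)c_p(v)Z(u,v)^p,\qquad c_p(u)=\frac{\mathbb E\,\phi^{(p)}(\sqrt{q(u)}\,\xi)}{\sqrt{p!}} .$$

The Fourier transform of $\phi'$ gives
$$\sqrt{p!}\,c_p(u)=(-1)^{(p-1)/2}\int_{\mathbb R}k^{p-1}e^{-q(u)k^2/2}\,w(k)\,dk,\qquad w(k)=\frac{k}{2\sinh(\pi k/2)}>0 . \tag{7}$$
Each $c_p$ therefore has a constant sign, and $F$ is convex for nonnegative covariances. By induction on $\tau$, each $X_\tau$ has a constant sign and $e^t|X_\tau(t)|$ is nondecreasing.

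Let $\mathcal S$ be the set of matrices whose absolute row and column sums are at most 1. In Appendix A we choose $\mathcal G_N$ so that every sequence $A\in\mathcal G_N$ has $\|A\|_{\rm op}\le3$ and, for all fixed $k,l$,
$$\max_{ij}\big|(A^kA^{l\top})_{ij}-\delta_{kl}\delta_{ij}\big|\to0\qquad(k,l\ge0), \tag{8}$$
$$\sup_{S\in\mathcal S}\frac1N\sum_i\Big|(A^kSA^{l\top})_{ii}-\delta_{kl}\frac{{\rm tr}\,S}N\Big|\to0\qquad(k,l\ge1). \tag{9}$$
Here $A^{l\top}=(A^l)^\top$. We call these matrices *typical*. A limit proved for all typical sequences holds uniformly over $\mathcal G_N$. "For most $i$" means for all but $o(N)$ indices.

**Proposition 1.** *Let $g>0$.*

*(a) For typical $A$, $\|x^A(t)\|^2\to q(t)$. For any typical $A,A'$ and most $i$, the law of $(x_i^A(t),x_i^{A'}(t))$ is within $o(1)$, in quadratic Wasserstein distance, of a centered Gaussian law with both variances $q(t)$.*

*(b) For the rotated student, $\|x^A(t)-x^{A'}(t)\|^2\to d(t)$ in probability, and $d(t)\le2\eta^2\chi(t)$.*

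We next describe a perturbation that damages one small family of trees. An *atom* is either $\bullet$ or a multiset of an odd number $p\ge3$ of trees; the latter are called *branching*. Each tree is uniquely an atom $\beta$ enclosed in $k$ brackets, written $(k,\beta)$. Here $k\ge0$ for $\bullet$ and $k\ge1$ otherwise.

Let $\mathcal V_n$ and $\mathcal W_n$ be the spans of the trees and of the branching atoms with $n$ leaves. Then $\mathcal V_n=\ell^2(k\ge1)\otimes\mathcal W_n$ for $n\ge3$. For an operator $O$, let $\Gamma(O)$ act as $O^{\otimes p}$ on each symmetric power.

Fix a large odd $p_0=p_0(g)$, chosen in Appendix C. For $l\ge1$, let $\mu_l$ be the atom consisting of the chain $(l,\bullet)$ and $p_0-1$ leaves. Take a finitely supported vector $b=\sum_lb_le_{\mu_l}$ and $\varepsilon>0$ with $\varepsilon|b|^2\le1$. Define $\Theta$ by induction on $n$:
$$\Theta=I\ \text{ on }\mathcal V_1,\qquad \Theta=I\otimes\big(\Gamma(\Theta)-\varepsilon bb^\top\big)\ \text{ on }\mathcal V_n,\quad n\ge3. \tag{10}$$
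The rank-one term lives in ${\rm Sym}^{p_0}\mathcal V_1$, where $\Gamma(\Theta)=I$, so $0\preceq\Theta\preceq I$. By Eq. (6), the kernel $Q_{\varepsilon,b}(t,s)=X(t)\cdot\Theta X(s)$ solves
$$Q=e^{-t-s}-\varepsilon\,\zeta(t)\zeta(s)+\mathcal KF(Q),\qquad \zeta=\sum_lb_lX_{(1,\mu_l)} . \tag{11}$$

**Proposition 2.** *For $g<1$, $\chi(t)\le g^2/(1-g)^2$. For $g>1$ and $t\ge1$, Eq. (4) holds. If moreover $b_1=1$ and $|b_l|\le16\,l\,3^{l-1}$ for all $l$, then*
$$Q_{\varepsilon,b}(t,t)\le K\big(\varepsilon\chi(t)\big)^{-c}.$$

Propositions 1 and 2 are proved in Appendices A and C. Neither proof assumes that the DMFT becomes stationary.

## V. Theoretical results

We now compare two typical networks without any randomness in their difference. Only a thin set of relations between them has to be excluded.

For each neuron $i$, choose a set $\mathcal N(i)$ of at most $\log N$ neurons. The matrices whose row $i$ lies in the span of the rows $(A^k)_j$, with $j\in\mathcal N(i)$ and $0\le k\le\log N$, form a linear space. Let $\mathcal L(A)$ be the union of these spaces over all choices. It consists of $\exp(O(N\log^2N))$ spaces, each of dimension $O(N\log^2N)$.

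**Proposition 3.** *Fix $r\in(0,3]$. If $A,A'$ are typical, $\|A-A'\|\le2r$ and ${\rm dist}(A',\mathcal L(A))\ge r/8$, then*
$$\limsup_N\big|\langle x^A(t),x^{A'}(t)\rangle\big|\le K\big(r^2\chi(t)\big)^{-c}.$$

The proof is in Appendix B.

**Proof of Theorem 1.** Choose $r_*=K/\sqrt{\chi(t)}$ so that the bound in Proposition 3 is at most $\delta^2/4$ for $r\ge r_*$. Normalize $\|f\|=1$. At the cost of a factor $2^N$ for the signs of the coordinates of $f$, it suffices to cover
$$E=\{A\in\mathcal G_N:\langle f,x^A(t)\rangle\ge\delta\}.$$

Fix $r\in[r_*,3]$. We claim that for large $N$, uniformly in $f$, an $r/2$-separated subset of $E$ inside a ball of radius $r$ has at most $\exp(N\log^3N)$ points.

Consider the points of such a subset that are closer than $r/8$ to a given space of dimension $d$. Their projections are $r/4$-separated and lie in a ball of radius $r$, so there are at most $9^d$ of them. Hence, for any $A$, only $\exp(O(N\log^2N))$ points are closer than $r/8$ to $\mathcal L(A)$.

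If the claim fails along a sequence of $N$, we can therefore pick points $A_1,\dots,A_m$ one at a time, with $m=\lceil4g^2/\delta^2\rceil$, so that ${\rm dist}(A_k,\mathcal L(A_j))\ge r/8$ for all $j<k$. Propositions 1 and 3 then give
$$\delta^2\le\Big\|\frac1m\sum_jx^{A_j}(t)\Big\|^2\le\frac{q(t)}m+\frac{\delta^2}4+o(1)\le\frac{\delta^2}2+o(1),$$
a contradiction.

A maximal separated set is a cover. So the part of $E$ in a ball of radius $r$ is covered by $\exp(N\log^3N)$ balls of radius $r/2$ with centers in $E$. Start from the ball of radius 3 about zero, and halve the radius until it is below $r_*$. The number of steps does not depend on $N$, which proves the covering statement.

For the second statement, let $A_j$ be the centers, all of operator norm at most 3, and let $P=\lceil\log^5N\rceil$. Choose the center that minimizes
$$L_j=\frac1{NP}\sum_{n\le P}|y_n-gA_j\phi(v_n)|^2 .$$
Condition on $A\in\mathcal G_N$ and on $f$. Then $\mathbb EL_j=\sigma^2+g^2\,\mathbb E\phi(\xi)^2\,\|A-A_j\|^2$, and $\sqrt{L_j}$ is a $K(NP)^{-1/2}$-Lipschitz function of the Gaussians $v_n,\xi_n$. Since $NP\gg N\log^4N$, Gaussian concentration gives $\max_j|L_j-\mathbb EL_j|\to0$ in probability. If the skill is at least $\delta$, the selected center is therefore within $r_*+o(1)$ of $A$. ∎

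## VI. Conclusion

In the chaotic random network, forecasting a new trial is never easier than reconstruction. A black-box method with any skill at time $t$ has learned the couplings to the precision $\chi(t)^{-1/2}$ that a rotated student needs, up to $o(1)$ bits per synapse.

This answers the closing question of [1] for this model. For next-step data the limit belongs to the data, since the horizon of every algorithm grows at most logarithmically with $\alpha$. For end-point readings the best horizon grows linearly with $\alpha$. The instability that ruins a forecast also amplifies small errors in the couplings until a noisy instrument can detect them.

The results have three restrictions. First, $N\to\infty$ at fixed $t$, so times that grow with $N$ are not covered. Second, we do not prove that $(2t)^{-1}\log\chi(t)$ converges, which is why the theorems are stated in terms of $\chi$ itself. Third, Theorem 3(b) needs noise-free dynamics and known initial states, and its estimator is an exhaustive search. Whether an efficient algorithm can reach the learning curve (5) remains open.

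## Appendix A: Derivation of the mean-field limit for fixed matrices

In Appendices A and B, constants in estimates at finite $N$ may depend on the finitely many trees considered.

**Typical matrices.** We use two standard facts [18]. First, $\mathbb P(\|A\|_{\rm op}>3)\le e^{-cN}$. Second, an $L$-Lipschitz function of $A$, in the unnormalized Frobenius norm, deviates from its mean by $\epsilon$ with probability at most $2e^{-N\epsilon^2/2L^2}$. We apply this to Lipschitz extensions of polynomials from the set $\{\|A\|_{\rm op}\le3\}$; the extension changes their means by $o(1)$.

By Wick's formula,
$$\mathbb E(A^kSA^{l\top})_{ij}=\delta_{kl}\delta_{ij}\,{\rm tr}\,S/N+O(1/N)$$
uniformly in $\|S\|_{\rm op}\le1$, for $k,l\ge1$. Only the nested pairing of each $A$ with an $A^\top$ contributes at leading order. For $S=I$ this holds for all $k,l\ge0$. Each entry has $L=O(1)$, so a union bound gives Eq. (8) in probability. For the rotated student the same argument gives
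$$\max_{ij}\big|(A^kA'^{\,l\top})_{ij}-\rho^k\delta_{kl}\delta_{ij}\big|\to0 . \tag{A1}$$

For Eq. (9), replace the absolute values by a maximum over $2^N$ sign vectors. Each resulting average has $L=O(N^{-1/2})$, hence deviation probability $2e^{-c\epsilon^2N^2}$. It is also $O(1)$-Lipschitz in $S$ for $\|\cdot\|$. Rounding entries toward zero to multiples of $\epsilon^2$ gives an $\epsilon$-net of $\mathcal S$ of size $\exp(O_\epsilon(N\log N))$. A union bound proves Eq. (9) in probability. A diagonal argument over $k,l,\epsilon$ now defines $\mathcal G_N$.

**Tree variables.** For a branching atom $\beta=\{\tau_1,\dots,\tau_p\}$, let $\beta!$ be the product of the factorials of its multiplicities. Define tensors with one index per leaf by
$$U_{\bullet,j}=e_j,\qquad U_{\beta,j}=\frac{T_{\tau_1,j}\otimes\cdots\otimes T_{\tau_p,j}}{\sqrt{\beta!}},\qquad T_{(k,\beta),i}=\sum_j(A^k)_{ij}U_{\beta,j}.$$
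A tensor $T$ defines the Wick polynomial $\sum T_{j_1\cdots j_n}:\!a_{j_1}\cdots a_{j_n}\!:$. Let $z_{\tau,i}$ and $y_{\beta,j}$ be the polynomials of $T_{\tau,i}$ and $U_{\beta,j}$, so that $z_{(k,\beta)}=A^ky_\beta$.

We use the diagram formula [19]. The expectation of a product of Wick polynomials is the sum of the full contractions of their tensors, over all pairings of indices with no pair inside one polynomial.

A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty sets, the inputs and the outputs.

**Lemma A1.** *Let $\|A\|_{\rm op}\le3$. If the neuron index is counted as a further index, all flattenings of $T_\tau$ and $U_\beta$ have operator norm at most $K$. For branching $\beta$ and $w\in\mathbb R^N$, all flattenings of $\sum_jw_jU_{\beta,j}$ have operator norm at most $K\|w\|_\infty$.*

*Proof.* We use induction. The tensor $U_\bullet$ is the identity, and multiplication by $A^k$ costs at most $3^k$.

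For branching $\beta$, the two tensors in question arise by contracting the neuron indices of the children with a central tensor. This is $\sum_je_j^{\otimes(p+1)}$ in the first case and $\sum_jw_je_j^{\otimes p}$ in the second. Every flattening of the central tensor has norm $1$, respectively $\|w\|_\infty$.

Label each child "early", which requires that it has an input leaf, or "late", which requires that it has an output leaf. Make the neuron index an output of each early child and an input of each late child. The labels can be chosen so that the central tensor has both an input and an output. In the first case, use a leaf on the side opposite to the free neuron index. In the second, $p\ge2$ ensures that some input leaf and some output leaf belong to different children.

The flattening is then a composition of flattenings of the early children, the central tensor and the late children, each tensored with identities. Multiplying their norms proves the lemma. ∎

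For two typical matrices, mark the variables of $A'$ by primes and put
$$(O_{ji})_{\tau\tau'}=\mathbb E\,z_{\tau,j}z'_{\tau',i},\qquad B_{\beta\gamma}(j,i)=\mathbb E\,y_{\beta,j}y'_{\gamma,i}.$$
Let $H_\beta$ be the normalized product of Hermite polynomials indexed by the multiset $\beta$.

**Lemma A2.** *The following hold uniformly in the neuron indices.*

*(a) Each joint moment of the variables $z,z'$ equals, up to $o(1)$, that of Gaussians with the same covariance.*

*(b) For branching atoms, $B_{\beta\gamma}(j,i)=\Gamma(O_{ji})_{\beta\gamma}+o(1)$. If $(z_{\tau,j})_\tau$ has covariance $I+o(1)$, then $y_{\beta,j}-H_\beta((z_{\tau,j})_\tau)\to0$ in $L^2$.*

*(c) For all atoms, $B_{\beta\gamma}\in K\mathcal S$.*

*Proof.* By Lemma A1 and Eq. (8), each $T_{\tau,i}$ has bounded Euclidean norm, and its flattenings have norm $o(1)$.

View a diagram as a graph whose vertices are such tensors. In a component with at least three vertices, some vertex has two distinct neighbors. Contract it with one of them. The result has Euclidean norm $o(1)$, because a flattening has been applied to a tensor of bounded norm. By Cauchy–Schwarz, the whole diagram is $o(1)$. Only diagrams that pair whole tensors remain, which proves (a).

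In $B_{\beta\gamma}$ these diagrams give a permanent of entries of $O_{ji}$ divided by $\sqrt{\beta!\gamma!}$, and this is $\Gamma(O_{ji})_{\beta\gamma}$. If the covariance is $I+o(1)$, the same rule shows that $\mathbb Ey_{\beta,j}^2$, $\mathbb Ey_{\beta,j}H_\beta$ and $\mathbb EH_\beta^2$ all tend to their Gaussian value 1. This proves (b).

For (c), the matrix is $I$ or $0$ if an atom is $\bullet$. Otherwise $\sum_jw_jB_{\beta\gamma}(j,i)$ is a finite sum of inner products of $\sum_jw_jU_{\beta,j}$ with tensor products of at least two factors of bounded norm. By Lemma A1 it is at most $K\|w\|_\infty$. This bounds the absolute column sums, and the rows are treated symmetrically. ∎

**Proof of Proposition 1.** Suppose that the typical pair $A,A'$ satisfies Eq. (A1). This includes $A'=A$ with $\rho=1$. Let $n(\beta)$ count the brackets in the members of $\beta$. We show by induction that
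$$\|B_{\beta\gamma}-\delta_{\beta\gamma}\rho^{n(\beta)}I\|\to0 .$$
This is exact when an atom is $\bullet$. If it holds for $\beta,\gamma$, consider $\tau=(k,\beta)$ and $\tau'=(l,\gamma)$. We have $\mathbb Ez_\tau z_{\tau'}'^\top=A^kB_{\beta\gamma}A'^{\,l\top}$, so Eq. (A1) gives
$$\max_i\big|(O_{ji})_{\tau\tau'}-\delta_{ij}\delta_{\tau\tau'}\rho^{n(\tau)}\big|=o(1)\quad\text{for most }j. \tag{A2}$$
For atoms built from such trees, Lemma A2 shows that most rows of $B_{\beta\gamma}-\delta_{\beta\gamma}\rho^{n(\beta)}I$ are $o(1)$ in $\ell^\infty$, and that all rows are bounded in $\ell^1$. This completes the induction.

For finitely supported $V\in\mathcal V$, put $z(V)=\sum_\tau V_\tau z_\tau$. By Eq. (A2), $\|z(V)\|\to|V|$. Say that a sequence $f$ *represents* $Y\in\mathcal V$ if $\limsup_N\|f-z(V)\|\to0$ as $V\to Y$.

If $f$ represents $Y$, then $A\phi(f)$ represents $\Phi(Y)$. Since both maps are Lipschitz, it suffices to check this for $f=z(V)$. For most $j$, the variables $z_{\tau,j}$ converge with all moments to independent standard Gaussians. For the other $j$, their moments are bounded. We may thus truncate the Hermite expansion of $\phi(z(V)_j)$, and replace each branching $H_\beta$ by $y_{\beta,j}$ using Lemma A2(b). Multiplication by $A$ then adds one bracket, as required.

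Consequently the Euler iterates of Eq. (1) represent those of Eq. (6). Both vector fields are $(1+3g)$-Lipschitz, so both schemes converge uniformly in $N$. Hence $x^A(t)$ represents $X(t)$. Part (a) follows from Lemma A2(a), and the limit in (b) follows from Eq. (A2).

Finally, convexity gives $C-C_\rho\le\mathcal K[(1-\rho)F(C)+F'(C)(C-C_\rho)]$. Iteration yields $C-C_\rho\le(1-\rho)\chi\le\eta^2\chi$. ∎

## Appendix B: Derivation of the bound for two fixed networks

We prove Proposition 3. Fix $n_0\ge p_0$, and keep only the finitely many trees with at most $n_0$ leaves in which every subtree $(k,\beta)$ has $k\le n_0$. In this appendix $\mathcal V_n$, $\mathcal W_n$ and $O_{ji}$ refer to these trees. Wick polynomials of different degrees are orthogonal, so $O_{ji}$ preserves each $\mathcal V_n$.

**Neighborhoods.** Let $\mathcal N(i)$ consist of $i$ and of all $j$ for which some entry of $O_{ji}$ exceeds $\epsilon_N$ in absolute value. The matrices $A^kB_{\beta\gamma}A'^{\,l\top}$ have bounded operator norm, so $|\mathcal N(i)|\le K\epsilon_N^{-2}$. Let $\epsilon_N\to0$ so slowly that this is at most $\log N$, and that the errors in Eq. (8) and in the first statement of Lemma A2(b) are $o(\epsilon_N^2)$.

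The rows $(A^k)_j$ with $j\in\mathcal N(i)$ and $0\le k\le n_0$ then have Gram matrix $I+o(1)$ in operator norm. If $P_i$ projects onto their span, then
$$\sum_{j\in\mathcal N(i)}\sum_k\big((A^k)_j\cdot w\big)^2\le(1+o(1))\,|P_iw|^2\qquad(w\in\mathbb R^N). \tag{B1}$$
Define the positive semidefinite matrices
$$\Theta_i=\sum_{j\in\mathcal N(i)}O_{ji}^\top O_{ji},$$
which are uniformly bounded. We show that $\Theta_i\preceq\Theta+o(1)$ for most $i$, with $\Theta$ as in Eq. (10).

**One leaf.** For $v\in\mathcal V_1$, the entries of $O_{ji}v$ are $(A^k)_j\cdot\sum_lv_l(A'^{\,l})_i$. Equations (B1) and (8) give, on $\mathcal V_1$,
$$\Theta_i\preceq I-R_i+o(1),\qquad R_i(l,l')=P_i^\perp(A'^{\,l})_i\cdot P_i^\perp(A'^{\,l'})_i . \tag{B2}$$
Here $0\preceq R_i\preceq I+o(1)$. Since $i\in\mathcal N(i)$, we have $P_i^\perp(A^l)_i=0$, and in particular $R_ie_\bullet=0$.

Let $\bar R$ be the average of $R_i$ over $i$. The two hypotheses of the proposition give
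$$\bar R(1,1)\ge r^2/64=:\varepsilon,\qquad \bar R(l,l)\le\|A'^{\,l}-A^l\|^2\le(2r\,l\,3^{l-1})^2 .$$
Put $b_l=\bar R(1,l)/\bar R(1,1)$ for $1\le l\le n_0$. Then $b_1=1$, and Cauchy–Schwarz gives $|b_l|\le16\,l\,3^{l-1}$ and $\bar R\succeq\varepsilon bb^\top$.

Pass to a subsequence that attains the limit superior in the proposition and along which $b$ converges. The limit has $\varepsilon|b|^2\le1$ and defines $\Theta$. This operator preserves the span of the retained trees. Our claim holds on $\mathcal V_1$, where $\Theta=I$.

**Induction on the number of leaves.** Let $v\in\mathcal V_n$ be a unit vector with components $v_l\in\mathcal W_n$. Then
$$(O_{ji}v)_{(k,\beta)}=(A^k)_j\cdot w_\beta,\qquad w_\beta=\sum_{l,\gamma}v_{l\gamma}B_{\beta\gamma}(A'^{\,l})_i^\top .$$
The matrices $S_{\gamma\gamma'}=\sum_\beta B_{\beta\gamma}^\top B_{\beta\gamma'}$ belong to $K\mathcal S$ by Lemma A2(c). They depend on both networks, but Eq. (9) is uniform in $S$. So for most $i$, Eqs. (B1) and (9) give
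$$v^\top\Theta_iv\le\sum v_{l\gamma}v_{l'\gamma'}\big(A'^{\,l}S_{\gamma\gamma'}A'^{\,l'\top}\big)_{ii}+o(1)=\sum_lv_l^\top Mv_l+o(1), \tag{B3}$$
where $M=N^{-1}\sum_{i,j}B(j,i)^\top B(j,i)$ and $B(j,i)=(B_{\beta\gamma}(j,i))_{\beta\gamma}$.

For $j\notin\mathcal N(i)$, Lemma A2(b) gives $B(j,i)=o(1)$. By the $\ell^1$ bound of Lemma A2(c), these terms contribute $o(1)$ to $M$. For $j\in\mathcal N(i)$, we replace $B(j,i)$ by $\Gamma(O_{ji})$. Positive semidefinite matrices satisfy $\sum_jD_j^{\otimes p}\preceq(\sum_jD_j)^{\otimes p}$, and therefore
$$M\preceq\frac1N\sum_i\Gamma(\Theta_i)+o(1).$$

The right side is block diagonal according to the leaf numbers of the members of an atom. Each member has fewer than $n$ leaves. On every block, the induction hypothesis thus gives the bound $\Gamma(\Theta)+o(1)$.

On the block ${\rm Sym}^{p_0}\mathcal V_1$ we use Eq. (B2) instead. The operator $\Gamma(I-R_i)$ is at most $I+o(1)$ and preserves the number of factors $e_\bullet$. The sector with exactly $p_0-1$ such factors is spanned by the $e_{\mu_l}$, and there the operator equals $I-R_i$. Averaging over $i$ gives the bound $I-\varepsilon bb^\top+o(1)$ on this block.

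Hence $M\preceq\Gamma(\Theta)-\varepsilon bb^\top+o(1)$, and Eq. (B3) completes the induction.

**The overlap.** Let $V$ be the projection of $X(t)$ onto the retained trees. Since $O_{ii}^\top O_{ii}\preceq\Theta_i$,
$$|\langle z(V),z'(V)\rangle|\le\frac{|V|}N\sum_i|O_{ii}V|\le\sqrt{q(t)\,V^\top\Theta V}+o(1)\le\sqrt{q(t)\,Q_{\varepsilon,b}(t,t)}+o(1).$$
Proposition 2 bounds the square root by $K(r^2\chi(t))^{-c}$, with constants independent of $n_0$. Both $x^A(t)$ and $x^{A'}(t)$ represent $X(t)$ in their own tree variables. Letting $n_0\to\infty$ proves Proposition 3. ∎

## Appendix C: Long-time analysis of the mean-field equations

We prove Proposition 2. Constants depend only on $g$.

For a kernel $0\le U\le1$, the solution of $Z=\mathcal K[h+UZ]$ is $Z(t,s)=g^2\iint G_U(t,s;u,v)h(u,v)\,du\,dv$, where
$$G_U(t,s;u,v)=e^{-(t-u)-(s-v)}\sum_{n\ge0}g^{2n}\int_{\substack{u<u_1<\dots<u_n<t\\ v<v_1<\dots<v_n<s}}\ \prod_kU(u_k,v_k).$$
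Since $G_U\le e^{(g-1)(t-u+s-v)}$, we have $\chi(t)\le g^2(\int_0^te^{(g-1)u}du)^2$. This gives both upper bounds on $\chi$. From now on $g>1$.

Write $G_U(t;u)=G_U(t,t;u,u)$. We use two properties.

**(P1)** For $w\le u\le t$, restricting the integrals gives $G_U(t;w)\ge G_U(t;u)G_U(u;w)$. Similarly, suppose that $Z=h+\mathcal K[UZ]$, where $h\ge0$ and $e^{t+s}h$ is nondecreasing in each variable. Then $Z(t,t)\ge G_U(t;u)Z(u,u)$. This follows by iterating
$$e^{t+s}Z(t,s)\ge e^{2u}Z(u,u)+g^2\int_u^t\!\!\int_u^se^{u'+v'}(UZ)(u',v')\,dv'du'\qquad(t,s\ge u).$$

**(P2)** If $U$ is continuous and positive semidefinite, then $G_U(t,t;u,v)^2\le G_U(t;u)G_U(t;v)$, and $\log G_U(t;u)$ is $2(1+g)$-Lipschitz in each variable. To see this, write $U(u,v)=\omega(u)\cdot\omega(v)$ with $|\omega|\le1$, and put
$$\Omega(t,u)=e^{-(t-u)}\bigoplus_ng^n\int_{u<u_1<\dots<u_n<t}\omega(u_1)\otimes\cdots\otimes\omega(u_n).$$
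Then $G_U(t,s;u,v)=\Omega(t,u)\cdot\Omega(s,v)$, while $\partial_u\Omega=\Omega-g\,\omega(u)\otimes\Omega$ and $\partial_t\Omega=-\Omega+g\,\Omega\otimes\omega(t)$.

Split $F(Z)=c_1(u)c_1(v)Z+\Psi(Z)$, and let $\theta_t=g\int_0^tc_1(u)\,du$. The Green function of the linear part is
$$L(t,s;u,v)=e^{-(t-u)-(s-v)}I_0\Big(2\sqrt{(\theta_t-\theta_u)(\theta_s-\theta_v)}\Big).$$
The Bessel function obeys $ce^x(1+x)^{-1/2}\le I_0(x)\le e^x$. With $\mathsf Lh=g^2\iint Lh$, Eq. (2) becomes $C=L(\cdot,\cdot\,;0,0)+\mathsf L\Psi(C)$.

**Step 1: the variance.** Equation (6) gives $q\le g^2$. Choose $q_0\in(0,1)$ such that $gc_1(u)\ge(1+g)/2$ whenever $q(u)\le q_0$. If $q(t)<q_0$, let $u$ be the last earlier time with $q(u)=q_0$. By (P1),
$$q(t)\ge q_0\,e^{-2(t-u)}I_0\big((1+g)(t-u)\big)\ge c .$$

**Step 2: the linear part decays.** For $|u-v|\le1$ we have $C(u,v)\ge e^{-1}\inf q$, so $\Psi(C)\ge c_3(u)c_3(v)C^3\ge c$. Put $\psi(u)=2(\theta_u-u)$. The inequality $\mathsf L\Psi(C)(t,t)\le g^2$ then gives, for $t\ge1$,
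$$\int_0^te^{\psi(t)-\psi(u)}(1+t-u)^{-1/2}du\le K .$$
The function $(1+s)^{-1/2}$ is not integrable. So there is $T_0$ such that every $t\ge T_0$ has some $u\in[t-T_0,t]$ with $\psi(t)-\psi(u)\le-1$. Repeating this backward in time, and using that $\psi$ is Lipschitz, gives $\psi(t)-\psi(u)\le K-(t-u)/T_0$ for all $u\le t$. Thus, for some $\kappa>0$,
$$L(t,s;u,v)\le Ke^{-\kappa(t-u)-\kappa(s-v)} . \tag{C1}$$

**Step 3: persistent correlation forces amplification.** Let $Q$ be a continuous positive semidefinite kernel with $0\le Q\le C$ and $Q\le e^{-t-s}+\mathcal KF(Q)$. We claim that for $0\le T\le t$,
$$Q(t,t)\le Ke^{-cT}\Big(1+\max_{t-T\le w\le t}G_{F'(Q)}(t;w)\Big). \tag{C2}$$

Let $t_0=t-T$ and work on the square $[t_0,t]^2$. Let $\mathsf AZ$ be $\mathsf L[Z\,\Psi(Q)/Q]$ with the integration restricted to this square, and let $\varrho(u,v)=e^{-\kappa(u-t_0)/2}+e^{-\kappa(v-t_0)/2}$. By Eq. (C1), $Q\le K\varrho+\mathsf AQ$ and $\mathsf A\varrho\le K_1\varrho$ for some $K_1\ge2$. Hence
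$$Q(t,t)\le KK_1^ne^{-\kappa T/2}+(\mathsf A^nQ)(t,t).$$

All powers in $\Psi$ are at least 3, so $\Psi(Q)/Q\le\Psi'(Q)/3$. Also $\Psi(Q)\le1$, and $\sum_j(\mathsf L\Psi'(Q))^j\mathsf L$ has kernel $g^2G_{F'(Q)}$. The kernel $F'(Q)$ is positive semidefinite by the Schur product theorem, so (P2) gives
$$(\mathsf A^nQ)(t,t)\le3^{1-n}g^2T^2\max_{t_0\le w\le t}G_{F'(Q)}(t;w).$$
Taking $n=1+\lfloor\kappa T/(4\log K_1)\rfloor$ proves Eq. (C2).

**Step 4: exponential growth.** Let $G=G_{F'(C)}$ and $\Lambda(t)=G(t;0)$. Apply Eq. (C2) to $Q=C$. By Step 1 there is $T_1$ such that every $t\ge T_1$ has some $w\in[t-T_1,t]$ with $G(t;w)\ge2$. Repeating this backward with (P1), and using $G(w;u)\ge e^{-2(w-u)}$ on the last interval, gives
$$ce^{c(t-u)}\le G(t;u)\le\Lambda(t)/\Lambda(u). \tag{C3}$$
By (P2), $\chi(t)\le g^2\big(\int_0^t\sqrt{G(t;u)}\,du\big)^2\le K\Lambda(t)$.

Let $\zeta_1=X_{(1,\mu_1)}$, and let $Y$ solve $Y=\zeta_1(t)\zeta_1(s)+\mathcal K[F'(C)Y]$. The source is at most $C-e^{-t-s}=\mathcal KF(C)$, so $Y\le\chi$. For $t\ge1$, properties (P1) and (P2) give $Y(t,t)\ge G(t;1)Y(1,1)\ge c\Lambda(t)$. Therefore
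$$c\Lambda(t)\le Y(t,t)\le\chi(t)\le K\Lambda(t)\qquad(t\ge1), \tag{C4}$$
which completes the proof of Eq. (4).

**Step 5: damage to a single tree.** Write $Q_\varepsilon$ for the case $b=e_{\mu_1}$. Then $\Theta$ is diagonal, and its entry at $\tau$ is $1-\varepsilon$ raised to the number of occurrences of $\mu_1$ in $\tau$. So Step 3 applies to $Q_\varepsilon$. The difference $D=C-Q_\varepsilon$ is nonnegative, is nondecreasing in $\varepsilon$, and solves
$$D=\varepsilon\zeta_1(t)\zeta_1(s)+\mathcal K[F(C)-F(C-D)] .$$
The bracket lies between $F'(C)D-D^2/2$ and $F'(C)D$. Hence $D\le\varepsilon Y\le\varepsilon\chi$. The kernel $\chi$ is positive semidefinite by iteration of Eq. (3), so $D(u,v)^2\le K\varepsilon^2\Lambda(u)\Lambda(v)$. Using (P2) and Eq. (C3),
$$\varepsilon Y(t,t)-D(t,t)\le K\varepsilon^2\Big(\int_0^t\sqrt{G(t;u)}\,\Lambda(u)\,du\Big)^2\le K\varepsilon^2\Lambda(t)^2 .$$
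Apply this at a time $w\ge1$ with $\varepsilon$ replaced by a small multiple of $1/\Lambda(w)$. By Eq. (C4) and monotonicity in $\varepsilon$, we get $D(w,w)\ge c$ whenever $\varepsilon\Lambda(w)\ge1$.

By convexity, $F(C)-F(Q_\varepsilon)=UD$ with $U\ge F'(Q_\varepsilon)$. So (P1) gives $G_{F'(Q_\varepsilon)}(t;w)\le D(t,t)/D(w,w)\le K$ for such $w$. Take
$$T=\frac{\log(\varepsilon\Lambda(t))}{2(1+g)}-1 .$$
If $T\ge0$, then (P2) shows that $T\le t-1$ and that $\varepsilon\Lambda(w)\ge1$ on $[t-T,t]$. Equations (C2) and (C4) now give
$$Q_\varepsilon(t,t)\le K(\varepsilon\chi(t))^{-c}. \tag{C5}$$
If $T<0$, this follows from $Q_\varepsilon\le g^2$.

**Step 6: general $b$ and the choice of $p_0$.** Equation (6) gives $X_{(l,\bullet)}(u)=e^{-u}\theta_u^l/l!$. Writing $p=p_0$, it follows that
$$X_{(1,\mu_l)}(t)=\pm g\sqrt p\,e^{-t}\int_0^t\nu_p(u)\frac{\theta_u^l}{l!}\,du,\qquad \nu_p(u)=|c_p(u)|e^{-(p-1)u},$$
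with a sign that does not depend on $l$. The bound on $b$ gives
$$\sum_{l\ge2}|b_l|\theta_u^l/l!\le16\,\theta_u(e^{3\theta_u}-1)=:E(u).$$
Choose $u_0>0$ with $E(u)\le\theta_u/4$ on $[0,u_0]$.

Now substitute $k\to k/\sqrt{q(u)}$ in Eq. (7). Use $ce^{-2|k|}\le w(k)\le1$, Step 1, and Jensen's inequality for the density proportional to $|k|^{p-1}e^{-k^2/2}$. This gives, uniformly in $u$,
$$\nu_p(u)=\gamma_p\,e^u\big(e^{2u}q(u)\big)^{-p/2}e^{O(\sqrt p)},$$
where $\gamma_p$ depends only on $p$. By Eq. (2), $e^{2u}q(u)$ is strictly increasing, and it is at least $ce^{2u}$. Since $\theta_u\le gu$, we can fix $p_0$ so large that
$$\int_{u_0}^\infty\nu_{p_0}E\,du\le\frac14\int_0^{u_0}\nu_{p_0}\theta_u\,du .$$
This choice uses only Step 1, and it gives $\zeta(t)/\zeta_1(t)\ge1/2$ for every $t>0$.

Since $0\le F'\le1$, Eq. (11) implies that $Z=(Q_{\varepsilon,b}-Q_{\varepsilon/4})_+$ satisfies $Z\le\mathcal KZ$. Iteration forces $Z=0$. Equation (C5) completes the proof of Proposition 2. ∎

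## Appendix D: Derivation of the learning thresholds

By Anderson's inequality and the Chernoff bound, the Gaussian matrix $A$ lies in any given ball of radius $r$ with probability at most $(\sqrt e\,r)^{N^2}$. Theorem 1 therefore gives, for every fixed forecaster and large $N$,
$$\mathbb P\big(A\in\mathcal G_N,\ s_t(f,A)\ge\delta\big)\le\exp\big[-N^2(\tfrac12\log\chi(t)-K)\big]. \tag{D1}$$

Say that data $\mathcal D$ have *rate* $R$ if there is a law $\nu$, not depending on $A$, such that $\frac{d\mathbb P(\cdot|A)}{d\nu}(\mathcal D)\le e^{RN^2}$ with high probability. We include any randomness of the learner in $\mathcal D$. A change of measure gives, for every event $\mathcal E$,
$$\mathbb P\big((A,\mathcal D)\in\mathcal E\big)\le o(1)+e^{RN^2}\sup_{\mathcal D_0}\mathbb P\big((A,\mathcal D_0)\in\mathcal E\big). \tag{D2}$$
By Eq. (D1), data of rate $R\le\frac12\log\chi(t)-K-1$ forbid prediction.

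**Proof of Theorem 2.** Let $P=\lceil\alpha N\rceil$ and $\Sigma=\sum_n\phi(v_n)\phi(v_n)^\top$.

(a) The rule that selects $v_n$ contributes no factor depending on $A$ to the likelihood. So the posterior has independent Gaussian rows with precision matrix $NI+g^2\Sigma/\sigma^2$. Take $\nu$ to be the marginal law of the data. The likelihood ratio is then the ratio of posterior to prior density, and it is at most
$$\det\Big(I+\frac{g^2\Sigma}{N\sigma^2}\Big)^{N/2}e^{N^2\|A\|^2/2}\le\Big(1+\frac{g^2P}{N\sigma^2}\Big)^{N^2/2}e^{N^2\|A\|^2/2},$$
because ${\rm tr}\,\Sigma\le NP$. The data thus have rate $\frac12\log(1+g^2\alpha/\sigma^2)+1$, which proves (a).

(b) The vectors $\phi(v_n)$ are independent, with independent bounded centered coordinates. For $\alpha\ge K$, the smallest eigenvalue of $\Sigma$ is therefore at least $cP$ with high probability [18, Theorem 4.6.1]. Given the $v_n$, the least-squares error is independent of $A$. It has independent Gaussian rows with covariance $\sigma^2g^{-2}\Sigma^{-1}\preceq(s^2/N)I$, where $s^2=K/\alpha$.

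Add independent Gaussian noise to make this covariance exactly $(s^2/N)I$, and divide the estimate by $\sqrt{1+s^2}$. The result is a rotated student with $\eta^2\le s^2$, and Proposition 1(b) finishes the proof. ∎

**Proof of Theorem 3.** Let $M=\lceil\alpha N^2\rceil$. Let $\mathsf j(x,y)$ be the logarithm of the ratio of the densities of $\mathcal N(x,\sigma^2)$ and $\mathcal N(0,q(t)+\sigma^2)$ at $y$:
$$\mathsf j(x,y)=\mathsf C_t-\frac{(y-x)^2}{2\sigma^2}+\frac{y^2}{2(q(t)+\sigma^2)} .$$
For a typical teacher $A$ and a typical candidate $A'$, write $x'_n=x^{A'}_{i_n}(t;a_n)$. By Proposition 1(a), the laws of $x_n'$ and $y_n$ converge to centered Gaussians together with their second moments. Hence $\mathsf j(x'_n,y_n)$ is uniformly integrable, and
$$\mathbb E\,\mathsf j(x_n',y_n)=\mathsf C_t-\frac{e(A')}{2\sigma^2}+o(1),\qquad e(A')=\|x^{A'}(t)-x^A(t)\|^2 . \tag{D3}$$

*Parts (a) and (c).* Under $\nu$, let the $y_n$ be independent $\mathcal N(0,q(t)+\sigma^2)$ variables, independent of the $a_n$ and $i_n$. The law of large numbers with $A'=A$ shows that the readings have rate $\alpha\mathsf C_t+1$. This proves (a).

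The extra next-step samples are independent of the readings given $A$, and they raise the rate by at most 2. Applying Eq. (D2) to the event $\|\hat A-A\|\le e^{-\alpha\mathsf C_t-4}$ proves (c).

*Part (b).* We use Shannon's method of random codebooks and threshold decoding [20]. By Eq. (4), $c\le\mathsf C_t\le K$. So we can fix $\epsilon>0$, independent of $t$, such that
$$(1+\delta)(\mathsf C_t-4\epsilon)\ge\mathsf C_t,\qquad 10\sigma^2\epsilon\le\min(\delta,\inf q/4).$$

Take a rotated student with $\eta^2=\min\{1/2,\ \sigma^2\epsilon/(2\chi(t))\}$. Its conditional density given $A$, relative to the law of $A$, is $\eta^{-N^2}\exp[N^2(\|A'\|^2-\|W\|^2)/2]$. With high probability this density is at most $(e/\eta)^{N^2}$, the student is typical, and $e(A')\le2\sigma^2\epsilon$. Thus, with high probability over $A$, the typical matrices with $e(A')\le2\sigma^2\epsilon$ have Gaussian measure at least $\frac12(\eta/e)^{N^2}$.

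Draw a list of $\lceil\exp[N^2(\frac12\log\chi(t)+K_2)]\rceil$ independent copies of $A$, and discard those that are not typical. For a large constant $K_2$, the list contains a matrix with $e(A')\le2\sigma^2\epsilon$ with high probability.

Let $\mathsf j_L$ be $\mathsf j$ clipped to $[-L,L]$. By Eq. (4) and uniform integrability, we can choose $L$ independent of $t$ so that clipping changes Eq. (D3) by at most $\epsilon/2+o(1)$, and so that $e^{-L}\le\epsilon/2$. Accept a candidate if
$$\frac1M\sum_n\mathsf j_L(x'_n,y_n)\ge\mathsf C_t-3\epsilon .$$
The accurate candidate is accepted with high probability. We show that no candidate with $e(A')>10\sigma^2\epsilon$ is accepted.

First consider candidates with $s_t(x^A(t),A')<\delta_1$, for a small constant $\delta_1$. By Proposition 1(a), the law of $(x'_n,y_n)$ is then within $O(\delta_1)+o(1)$, in Wasserstein-1 distance, of the product of its limiting Gaussian marginals. Under this product law $\mathbb Ee^{\mathsf j}=1$. The function $e^{\mathsf j_L}\le e^{\mathsf j}+e^{-L}$ is bounded and continuous. We can therefore fix $\delta_1$, independent of $t$, so that $\mathbb Ee^{\mathsf j_L}\le e^\epsilon$ for large $N$. By Markov's inequality, each such candidate is accepted with probability at most $e^{-M(\mathsf C_t-4\epsilon)}$. Under the hypothesis of (b), the sum of these probabilities over the list tends to zero.

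Next apply Eq. (D1) to $f=x^A(t)$ with threshold $\delta_1$. With high probability at most $e^{K_3N^2}$ candidates remain, where $K_3$ does not depend on $t$. If one of them has $e(A')>10\sigma^2\epsilon$, then $\mathbb E\,\mathsf j_L\le\mathsf C_t-4\epsilon$. By Hoeffding's inequality, it is accepted with probability at most $e^{-M\epsilon^2/2L^2}$. When $K$ in (b) is large, so is $\alpha$, and the union bound again tends to zero.

Any accepted candidate thus has $e(A')\le\min(\delta,\inf q/4)$ with high probability. This gives prediction. It also gives skill at least $\frac12\sqrt{\inf q}$, so Theorem 1 supplies the reconstruction.

*Part (d).* Write $A=\rho A'+\eta W$, with $A',W$ independent Gaussian matrices and $\eta^2=1/(1+\alpha)$. Reveal $A'$ to the learner. The conditional mutual information $\mathcal I$ between $W$ and the data is at most the mean relative entropy between the data laws of $A$ and $A'$. Hence
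$$\frac{\mathcal I}{N^2}\le\frac{\alpha\,\mathbb E\|x^A(t)-x^{A'}(t)\|^2}{2\sigma^2}+o(1)\le\frac{\alpha\eta^2\chi(t)}{\sigma^2}+o(1)\le K+o(1).$$
The extra samples contribute only to the $o(1)$ term. We used Propositions 1(b) and 2, and the bound $\|x^A(t)\|\le1+g\|A\|_{\rm op}$ to pass to expectations.

Gaussians maximize entropy at a given variance, so every estimate of $W$ has $\mathbb E\|\hat W-W\|^2\ge e^{-2\mathcal I/N^2}$ [20]. Applying this to $\hat W=(\hat A-\rho A')/\eta$ gives $\liminf_N\mathbb E\|\hat A-A\|^2\ge c\eta^2$. ∎
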